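# Mode-Dependent Loss and Gain: Sharp Limits on Accumulation under Strong Mode Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ho and Kahn proposed that, in a strongly coupled multimode fiber, the overall mode-dependent loss (MDL) is fixed by the accumulated MDL $\xi$ through $\sigma_{\rm mdl}^2=\xi^2+\xi^4/12$. We determine how far the gain profiles of the sections can move this value, for $D$ modes and $K$ sections with fixed profiles and independent Haar coupling. For fixed $\xi$, sections of equal variance and $K\to\infty$, the formula (with its known finite-$D$ correction) holds for all profiles if and only if $D/K\to0$. When $K\gg\ln D$, the constant 12 can be raised no higher than $4\pi^2/3\approx13.16$. This value is reached when also $D\gg K$, and all links that reach it have the same limiting MDL distribution. We also find the limiting minimum when $\ln D$ is comparable to $K$ or larger. In the other direction, the largest possible coefficient of $\xi^4$ is asymptotic to $D/(16\ln^2D)$ as $D\to\infty$.

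**OCIS codes:** (060.2330) Fiber optics communications; (060.2400) Fiber properties; (000.5490) Probability theory, stochastic processes, and statistics

---

**References and Links**

1. K.-P. Ho and J. M. Kahn, "Mode-dependent loss and gain: statistics and effect on mode-division multiplexing," Opt. Express **19**, 16612-16635 (2011).
2. A. Galtarossa and L. Palmieri, "The exact statistics of polarization-dependent loss in fiber-optic links," IEEE Photon. Technol. Lett. **15**, 57-59 (2003).
3. K.-P. Ho, "Exact model for mode-dependent gains and losses in multimode fiber," arXiv:1204.0599.
4. A. A. Klyachko, "Random walks on symmetric spaces and inequalities for matrix spectra," Linear Algebra Appl. **319**, 37-59 (2000).
5. M. Rösler and M. Voit, "SU(d)-biinvariant random walks on SL(d,ℂ) and their Euclidean counterparts," arXiv:math/0309361.
6. U. Haagerup and S. Möller, "The law of large numbers for the free multiplicative convolution," arXiv:1211.4457.
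7. C. M. Newman, "The distribution of Lyapunov exponents: exact results for random matrices," Commun. Math. Phys. **103**, 121-126 (1986).
8. S. Helgason, *Groups and Geometric Analysis* (Academic Press, 1984).
9. M. Kieburg and H. Kösters, "Products of random matrices from polynomial ensembles," arXiv:1601.03724.
10. P. J. Forrester, "Lyapunov exponents for products of complex Gaussian random matrices," arXiv:1206.2001.
11. S. Willerton, "On the magnitude of spheres, surfaces and other homogeneous spaces," Geom. Dedicata **168**, 291-310 (2014).

## 1. Introduction

A long mode-division-multiplexed link contains many amplifiers and other components, none of which treats all modes equally. The resulting mode-dependent loss and gain (MDL) limits the link in a way that equalization cannot undo. Random coupling between the components slows the growth of MDL, and a designer needs to know how much remains at the receiver.

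Ho and Kahn [1] gave a simple answer. Let $\xi^2$ be the sum of the MDL variances of the sections, and let $\sigma_{\rm mdl}^2$ be the variance of the end-to-end log power gains. They proposed that, for small MDL, the gains are distributed as the eigenvalues of a zero-trace Gaussian unitary ensemble, and that

$$\sigma_{\rm mdl}^2=\xi^2+\xi^4/\kappa,\qquad \kappa=12. \tag{1}$$

They supported both statements by simulation. For two modes the exact constant is $\kappa=9$ [2]. For $D$ modes, Ho [3] obtained $\kappa=12(1-D^{-2})$, analytically for $D=2$ and $D=\infty$ and numerically in between. At fixed $D$, the limit of many weak sections can also be treated through the correspondence between matrix products and matrix sums [4, 5].

Equation (1) depends on a section only through its variance. It leaves open whether a better distribution of the same variance among the modes could lower the overall MDL, and how much a poor distribution could raise it.

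In this paper, we answer both questions within the model of [1], which is specified in Sec. 2.1. There are $D\ge2$ modes and $K$ sections, with independent Haar coupling. Section $k$ has a fixed gain profile of variance $\sigma_k^2$. We write $\xi^2=\sum_k\sigma_k^2>0$ and $\sigma_{\max}=\max_k\sigma_k$, and we study the excess variance

$$\Delta=\sigma_{\rm mdl}^2-\xi^2 .$$

In all limits, $\xi$ is held fixed. The first result gives an error bound for the known formula that is independent of $D$ and $K$.

**Proposition I:** If the largest and smallest log gains of each section differ by at most $r$, then

$$e^{-4r}\Delta_0\le\Delta\le e^{4r}\Delta_0,\qquad \Delta_0=\frac{\xi^4-\sum_k\sigma_k^4}{12(1-D^{-2})}. \tag{2}$$

The main result limits what any choice of profiles can achieve.

**Proposition II:**

(a) Every link satisfies $\Delta\ge\zeta(\zeta-\gamma)$, where

$$\gamma=\sigma_{\max}\sqrt{1+\tfrac12\ln D},\qquad \zeta=\frac{\xi^2}{2\pi/\sqrt3+6/\sqrt D+\gamma}.$$

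(b) Every sequence of links with $\sigma_{\max}^2\ln D\to0$ satisfies

$$\liminf\Delta\ge\frac{3\xi^4}{4\pi^2}. \tag{3}$$

The constant is sharp. Whenever $K\to\infty$ and $D/K\to\infty$, there are links of identical sections with $\Delta\to3\xi^4/(4\pi^2)$.

(c) If $\sigma_{\max}^2\ln D\to0$ and $\Delta\to3\xi^4/(4\pi^2)$, then a uniformly chosen end-to-end log gain converges in distribution to the density

$$p(x)=\frac{\sin(\pi/b)}{2\pi[\cosh(x/b)+\cos(\pi/b)]},\qquad b=1+\frac{3\xi^2}{2\pi^2}. \tag{4}$$

The factor $\ln D$ in the hypothesis of Eq. (3) is necessary. The next result gives the minimum when that hypothesis fails.

**Proposition III:** Let $K\to\infty$ and $(\ln D)/K\to\lambda\in(0,\infty]$. Over all links whose sections have equal variances, but possibly different profiles,

$$\min\Delta\ \to\ \min_{0\le\theta\le1}\left[\frac{2\theta\xi^2}{e^{\lambda/\theta}-1}+\frac{3(1-\theta)^2\xi^4}{4\pi^2}\right]. \tag{5}$$

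The first term is read as zero if $\theta=0$ or $\lambda=\infty$.

The last result describes the worst profiles.

**Proposition IV:**

(a) Let $K\to\infty$ and $\xi^2D/K\to a^2\in(0,\infty)$. Over all links whose sections have equal variances,

$$\max\Delta\ \to\ \xi^4\,\frac{4\sinh^2(a/2)-a^2}{a^4}\ >\ \frac{\xi^4}{12}. \tag{6}$$

(b) As $D\to\infty$, the supremum of $\Delta$ over all $K$ and all profiles is $(1+o(1))\,\xi^4D/(16\ln^2D)$.

Both values are reached asymptotically by identical sections in which one mode differs from all the others.

The closest earlier work is that of Haagerup and Möller [6] on free multiplicative convolution, which describes the limit $D\to\infty$ at fixed $K$. In the notation of Sec. 2, their Proposition 2 gives $\|g\|^2\le\|m\|^2+(2\pi/\sqrt3)\|m\|$ in that limit. They also identify the cases of equality, which are Boolean stable laws whose logarithms have densities of the form (4). For identical sections at $D=\infty$, the constant in Eq. (3) therefore follows from their work.

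Proposition II holds at finite $D$ and allows the sections to differ. It cannot be obtained by passing to $D=\infty$ first, because Eq. (5) with $\lambda=\infty$ shows that Eq. (3) is then false. Our main tool is an exact formula at finite $D$, which expresses the Lyapunov exponents of a section through the expected order statistics of its log gains after logistic noise is added.

Sec. 2 develops this formula. Sec. 3 applies it to weak sections and proves Proposition I. Sec. 4 proves Propositions II and III, and Sec. 5 proves Proposition IV. Sec. 6 discusses the results and Sec. 7 concludes.

## 2. Matrix Model and Exact Formulas for the Overall MDL

### 2.1 Random Matrix Model

As in [1], the transfer matrix at one frequency is

$$\mathbf M^{(t)}=\mathbf M^{(K)}\cdots\mathbf M^{(1)},\qquad \mathbf M^{(k)}=\mathbf V^{(k)}\,\mathrm{diag}\big[e^{g^{(k)}_1/2},\dots,e^{g^{(k)}_D/2}\big]\,\mathbf U^{(k)*}.$$

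The matrices $\mathbf U^{(k)}$ and $\mathbf V^{(k)}$ are independent and Haar distributed on the unitary group. Each profile $g^{(k)}\in\mathbb R^D$ is deterministic and sums to zero. The vector $g^{(t)}$ lists the logarithms of the eigenvalues of $\mathbf M^{(t)*}\mathbf M^{(t)}$. Logarithms are natural, so one unit is about 4.34 dB.

We use the normalized inner product $\langle u,u'\rangle=D^{-1}\sum_iu_iu_i'$ and its norm. Thus $\sigma_k=\|g^{(k)}\|$ and $\sigma_{\rm mdl}^2=E\|g^{(t)}\|^2$. To compare different values of $D$, we identify $u$ with the step function in $L^2(0,1)$ that equals $u_i$ on $((i-1)/D,\,i/D]$. The word "decreasing" is used in the weak sense.

If $u$ sums to zero, summation by parts gives

$$\langle u,u'\rangle=\frac1D\sum_{j=1}^{D-1}(u_1+\dots+u_j)(u'_j-u'_{j+1}). \tag{7}$$

An inner product with a decreasing vector is therefore monotone in the partial sums of $u$. In particular, two decreasing zero-sum vectors have a nonnegative inner product.

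### 2.2 Lyapunov Exponents as Order Statistics

Fix a profile $g$, put $y_j=e^{g_j}$, and let $\mathbf U$ be Haar distributed. Define a random vector $X=X(g)$ by letting $X_1+\dots+X_j$ be the logarithm of the $j$th leading principal minor of $\mathbf U^*\mathrm{diag}[y]\mathbf U$. Its entries sum to zero. Set

$$m(g)=EX,\qquad F_j(g)=m_1(g)+\dots+m_j(g).$$

The entries of $m(g)$ are the Lyapunov exponents, in log power units, of a link that repeats the profile $g$ [7].

We use the Gelfand-Naimark formula; see [8, Theorem IV.5.7] or [9, Eq. (2.14)]. With $\rho_i=D-i$ and distinct $y_j$, it states that

$$\varphi(z):=E\,e^{\sum_iz_iX_i}=\frac{\det[y_j^{\rho_i+z_i}]}{\det[y_j^{\rho_i}]\;\Phi(z)},\qquad \Phi(z)=\prod_{i<j}\frac{\rho_i+z_i-\rho_j-z_j}{\rho_i-\rho_j}. \tag{8}$$

In particular, $\varphi$ is a symmetric function of $\rho+z$. The statements below are continuous in $g$, so their proofs may assume that the $y_j$ are distinct. Define

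$$\ell_i=\partial_i\Phi(0)=\sum_{j\ne i}\frac1{j-i},\qquad m^{(k)}=m(g^{(k)}),\qquad \bar m=\sum_km^{(k)}.$$

The following lemma can also be read from the correspondence in [4, 5].

**Lemma 1.** *We have $E\,m(g^{(t)})=\bar m$ and*

$$\Delta=\sum_{k\ne l}\langle m^{(k)},m^{(l)}\rangle=\|\bar m\|^2-\sum_k\|m^{(k)}\|^2. \tag{9}$$

*Proof.* By Eq. (8), $\Phi\varphi$ is an eigenfunction of the Laplacian in $z$, with eigenvalue $\sum_ig_i^2$. The Vandermonde polynomial $\Phi$ is harmonic. Evaluating the Laplacian at $z=0$ gives

$$\|g\|^2=E\|X\|^2+2\langle\ell,m(g)\rangle. \tag{10}$$

Let $\mathbf Q_0$ be an independent Haar matrix, and form the successive QR decompositions $\mathbf M^{(k)}\mathbf Q_{k-1}=\mathbf Q_k\mathbf R_k$. The matrix $\mathbf U^{(k)*}\mathbf Q_{k-1}$ is Haar distributed and independent of the earlier steps. Hence the vectors $X^{(k)}=(2\ln(\mathbf R_k)_{ii})_i$ are independent, and $X^{(k)}$ is distributed as $X(g^{(k)})$.

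Since $\mathbf M^{(t)}\mathbf Q_0=\mathbf Q_K\mathbf R_K\cdots\mathbf R_1$, the sum $\sum_kX^{(k)}$ is distributed as $X(g^{(t)})$ conditionally on $\mathbf M^{(t)}$. Taking means proves the first claim. For the second, apply Eq. (10) to $g^{(t)}$, take the expectation, and subtract Eq. (10) for each section. ∎

Let $\varepsilon_1,\dots,\varepsilon_D$ be independent logistic variables, with distribution function $e^x/(1+e^x)$, density $f$ and variance $\pi^2/3$. Write $u^\downarrow$ for the decreasing rearrangement of $u$.

**Lemma 2.** *For every profile,*

$$m(g)=E(g+\varepsilon)^\downarrow-\ell,\qquad\text{and}\qquad \ell=E\varepsilon^\downarrow. \tag{11}$$

*Proof.* Put $\mathbf W=[y_j^{\rho_i}]$ and $\mathbf B=\mathbf W\,\mathrm{diag}[g]\,\mathbf W^{-1}$. Differentiating Eq. (8) gives $m_i=B_{ii}-\ell_i$. This determinantal expression is known [5, 10].

Let $n=D-i$. For a function $\psi$, let $I(\psi)$ be the coefficient of $y^n$ in the polynomial of degree less than $D$ that agrees with $y^n\psi(y)$ at $y_1,\dots,y_D$. The identity $\mathbf{BW}=\mathbf W\,\mathrm{diag}[g]$ shows that $B_{ii}=I(\ln)$.

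Take $\psi_s(y)=s/(y+s)$ with $s>0$, and let $P(y)=\prod_j(y-y_j)$. The interpolating polynomial is

$$\frac{s\,[\,y^n-(-s)^nP(y)/P(-s)\,]}{y+s}.$$

Let $N$ count the indices $j$ with $g_j+\varepsilon_j\le\ln s$. These events are independent and have probabilities $s/(s+y_j)$, so $P(-sz)/P(-s)=Ez^N$. With $y=-sz$, the polynomial becomes

$$(-s)^n\,\frac{z^n-Ez^N}{1-z}.$$

Its coefficient of $y^n$ is $I(\psi_s)=\Pr\{N>n\}=\Pr\{(g+\varepsilon)^\downarrow_i\le\ln s\}$.

Finally, $\ln y=\int_{\mathbb R}[1_{x>0}-\psi_{e^x}(y)]\,dx$. Applying the linear functional $I$ gives $B_{ii}=E(g+\varepsilon)^\downarrow_i$. Setting $g=0$ identifies $\ell$. ∎

Sorting is a contraction, and the sum of the $j$ largest entries is subadditive. Equation (11) therefore yields

$$\|m(g)-m(g')\|\le\|g-g'\|,\qquad F_j(g)\le g^\downarrow_1+\dots+g^\downarrow_j,\qquad m_1(g)\ge g_1^\downarrow-\ell_1. \tag{12}$$

In particular, $\|m(g)\|\le\|g\|$. By the symmetry of $\varepsilon$, we also have $m_i(-g)=-m_{D+1-i}(g)$.

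### 2.3 An Inequality for a Single Section

**Lemma 3.** *The vector $m=m(g)$ is decreasing. There is a zero-sum vector $v$, depending only on $D$, such that $\|v-\ell\|\le3/\sqrt D$ and*

$$2\langle m,\ell\rangle\le\|g\|^2-\|m\|^2\le2\langle m,v\rangle. \tag{13}$$

*Proof.* Let $e_i$ be the coordinate vectors. By symmetry, $\varphi(e_{i+1}-e_i)=\varphi(0)=1$, so Jensen's inequality gives $m_{i+1}\le m_i$. Equation (10) can be written as

$$\|g\|^2-\|m\|^2=2\langle m,\ell\rangle+D^{-1}\sum_i\mathrm{Var}\,X_i .$$

This proves the first inequality. For the second, we bound the variances.

Fix $i<j$ and put $d=j-i$. Differentiating $\ln\varphi$ twice gives

$$\mathrm{Cov}(X_i,X_j)=-B_{ij}B_{ji}-d^{-2}.$$

Let $\Pi_i=\prod_{n\ne i}(\rho_i-\rho_n)$. Two exponents in Eq. (8) coincide at $z=-de_i$ and at $z=de_j$. L'Hôpital's rule gives

$$\varphi(-de_i)=-d\,B_{ji}\,\Pi_i/\Pi_j,\qquad \varphi(de_j)=d\,B_{ij}\,\Pi_j/\Pi_i .$$

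We multiply these, use the symmetry of $\varphi$, and apply Jensen's inequality to each factor:

$$-d^2B_{ij}B_{ji}=\varphi(-e_i-\dots-e_{j-1})\,\varphi(e_{i+1}+\dots+e_j)\ \ge\ e^{m_j-m_i}\ \ge\ 1-(m_i-m_j).$$

Thus $\mathrm{Cov}(X_i,X_j)\ge-(m_i-m_j)/d^2$. Because $\sum_iX_i=0$,

$$\sum_i\mathrm{Var}\,X_i=-2\sum_{i<j}\mathrm{Cov}(X_i,X_j)\le2\sum_im_iw_i,\qquad w_i=\sum_{j\ne i}\frac{\mathrm{sgn}(j-i)}{(j-i)^2}.$$

Take $v=\ell+w$. We have $w_{D+1-i}=-w_i$, and $0\le w_i\le\sum_{d\ge i}d^{-2}$ for $i\le(D+1)/2$. The last sum is $\pi^2/6$ for $i=1$ and at most $1/(i-1)$ otherwise. Hence $\sum_iw_i^2\le2[(\pi^2/6)^2+\pi^2/6]<9$. ∎

Let $L(t)=\ln[(1-t)/t]$. For uniform $t$ this is a logistic variable, so $\|L\|=\pi/\sqrt3$. Equation (11) gives $\|\ell\|\le\|L\|$, and the definition of $\ell$ gives $\ell\to L$ pointwise. Consequently,

$$\|v\|\le\frac\pi{\sqrt3}+\frac3{\sqrt D},\qquad\text{and}\qquad \ell,\ v\to L\ \text{ in }L^2(0,1)\text{ as }D\to\infty. \tag{14}$$

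## 3. Sections with Weak Mode-Dependent Loss and Gain

### 3.1 Small Peak-to-Peak MDL

Fix $1\le j<D$. Let $T_i$ be the $j$th largest of the variables $g_n+\varepsilon_n$ with $n\ne i$. By Eq. (11), $\partial_iF_j=\Pr\{g_i+\varepsilon_i>T_i\}$, where Eq. (11) is used to define $F_j$ on all of $\mathbb R^D$.

Let $P_{in}(x)$ be the probability that exactly $j-1$ of the variables with indices other than $i$ and $n$ exceed $x$. Differentiating again gives

$$-\partial_i\partial_nF_j=J_{in}:=\int f(x-g_i)f(x-g_n)P_{in}(x)\,dx\qquad(n\neq i),$$

$$\partial_i^2F_j=J_i:=\sum_{n\ne i}J_{in}=Ef(T_i-g_i).$$

At the origin all first derivatives equal $j/D$. Since $g$ sums to zero, Taylor's formula becomes

$$F_j(g)=\int_0^1(1-s)\sum_{i<n}J_{in}(sg)\,(g_i-g_n)^2\,ds. \tag{15}$$

We next compare the weights. For distinct $i,n,n'$, put $p_n=\Pr\{g_n+\varepsilon_n>x\}$ and $q_n=1-p_n$, so that $f(x-g_n)=p_nq_n$. Conditioning on one variable gives

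$$P_{in}=p_{n'}A+q_{n'}A',\qquad P_{in'}=p_nA+q_nA',$$

with the same $A,A'\ge0$ in both. The ratio of the integrands of $J_{in}$ and $J_{in'}$ therefore lies between $q_n/q_{n'}$ and $p_n/p_{n'}$. Hence

$$e^{-|g_n-g_{n'}|}\le J_{in}/J_{in'}\le e^{|g_n-g_{n'}|}. \tag{16}$$

*Proof of Proposition I.* At $g=0$, the variable $1/(1+e^{T_i})$ has the Beta$(j,D-j)$ distribution, so $J_i=j(D-j)/[D(D+1)]$.

For a profile of range at most $r$, the variable $T_i-g_i$ differs from its value at $g=0$ by at most $r$. Since $|(\ln f)'|\le1$, the value of $J_i$ changes by a factor between $e^{-r}$ and $e^r$. By Eq. (16), each $J_{in}$ is then within a factor $e^{2r}$ of $j(D-j)/[D(D^2-1)]$.

Using $\sum_{i<n}(g_i-g_n)^2=D^2\|g\|^2$ in Eq. (15), we obtain

$$e^{-2r}\|g\|^2F_j^\circ\le F_j(g)\le e^{2r}\|g\|^2F_j^\circ,\qquad F_j^\circ=\frac{D\,j(D-j)}{2(D^2-1)}. \tag{17}$$

The numbers $F_j^\circ$ are the partial sums of the decreasing vector $m^\circ_i=D(D+1-2i)/[2(D^2-1)]$, which has $\|m^\circ\|^2=1/[12(1-D^{-2})]$. Two applications of Eq. (7) show that $\langle m^{(k)},m^{(l)}\rangle$ is within a factor $e^{4r}$ of $\sigma_k^2\sigma_l^2\|m^\circ\|^2$. Summing in Eq. (9) proves Eq. (2). ∎

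### 3.2 Small Variance with Outlying Modes

When $D$ is large, a section can have small variance even though some of its gains are of order one. Define

$$h_a(t)=\frac{e^a-1}{1-t+te^a}-a .$$

This function is decreasing on $(0,1)$, and it is $O(a^2)$ uniformly for bounded $a$. Direct integration gives

$$\int_0^th_a=\ln(1-t+te^a)-ta,\qquad \|h_a\|^2=4\sinh^2(a/2)-a^2. \tag{18}$$

**Lemma 4.** *Suppose that $D\to\infty$, $0<\|g\|\to0$, and $\max_i|g_i|$ stays bounded. Then*

$$\Big\|m(g)-\frac1D\sum_ih_{g_i}\Big\|=o(\|g\|^2).$$

*Proof.* Fix $t\in(0,1)$ and take $j=\lfloor tD\rfloor$. The sum in Eq. (15) equals

$$\sum_iJ_ig_i^2-\sum_ig_i\sum_{n\ne i}J_{in}g_n,$$

with the weights evaluated at $sg$. All estimates below are uniform in $s$ and $i$.

By Eq. (16) and $J_i\le1/4$, we have $J_{in}=O(1/D)$ and $J_{in}-J_{in'}=O(|g_n-g_{n'}|/D)$. Since $\sum_{n\ne i}g_n=-g_i$,

$$(D-1)\sum_{n\ne i}J_{in}g_n=\sum_{\substack{n<n'\\ n,n'\ne i}}(J_{in}-J_{in'})(g_n-g_{n'})-J_ig_i=O(D\|g\|^2+|g_i|).$$

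The double sum is therefore $O(D\|g\|^3+\|g\|^2)=o(D\|g\|^2)$.

The average distribution function of the variables $sg_n+\varepsilon_n$, $n\neq i$, is within $O(\|g\|)$ of the logistic one. Chebyshev's inequality shows that $T_i\to L(t)$ in probability, so $J_i=f(L(t)-sg_i)+o(1)$. The second derivative of $\ln(1-t+te^a)$ with respect to $a$ is $f(L(t)-a)$. Equations (15) and (18) now give

$$\frac{F_j(g)}D=\int_0^t\frac1D\sum_ih_{g_i}+o(\|g\|^2).$$

After division by $\|g\|^2$, both $m(g)$ and $D^{-1}\sum_ih_{g_i}$ are uniformly bounded decreasing functions. For $m(g)$, this follows from Eq. (17) with $j=1$ and $j=D-1$. By Helly's theorem, every subsequence has a further subsequence along which both converge in $L^2$. The two limits have the same primitive, so they are equal. ∎

## 4. Minimum Overall MDL

### 4.1 Lower Bound

For $1\le j<D$, let $s_j$ be the zero-sum unit vector whose first $j$ entries are $\sqrt{(D-j)/j}$ and whose other entries are $-\sqrt{j/(D-j)}$. Equation (7) gives

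$$\langle s_i,s_j\rangle=e^{-|x_i-x_j|},\qquad x_j=\tfrac12\ln\frac{D-j}{j}.$$

The points $x_j$ lie in an interval of length $\ln D$. Every decreasing zero-sum vector has a unique expansion $u=\sum_j\alpha_js_j$ with $\alpha_j\ge0$. Its mass $\mu(u)=\sum_j\alpha_j$ is additive in $u$.

If the points $x_j$ with $\alpha_j>0$ lie in an interval of length $\Lambda$, then

$$\|u\|\le\mu(u)\le\sqrt{1+\Lambda/2}\;\|u\|. \tag{19}$$

The first bound is the triangle inequality. For the second, we use the weight measure of an interval from [11]. It is half of Lebesgue measure on the interval, plus a mass $1/2$ at each endpoint. Its total mass is $1+\Lambda/2$, and its convolution with $e^{-|x|}$ equals 1 throughout the interval. The kernel $e^{-|x-x'|}$ is positive definite. The Cauchy-Schwarz inequality for this kernel, applied to the weight measure and $\sum_j\alpha_j\delta_{x_j}$, gives the bound.

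*Proof of Proposition II(a) and Eq. (3).* Put $Q=\sum_k\|m^{(k)}\|^2$. By Eqs. (12) and (19),

$$Q\le\sigma_{\max}\sum_k\mu(m^{(k)})=\sigma_{\max}\,\mu(\bar m)\le\gamma\|\bar m\|. \tag{20}$$

Summing Eq. (13) over the sections gives

$$\xi^2\le Q+2\langle\bar m,v\rangle. \tag{21}$$

With Eq. (14), these imply $\|\bar m\|\ge\zeta$. Equations (9) and (20) give $\Delta\ge\|\bar m\|(\|\bar m\|-\gamma)$, which proves part (a) when $\zeta\ge\gamma$. When $\zeta<\gamma$, it suffices that every inner product in Eq. (9) is nonnegative.

Now suppose that $\sigma_{\max}^2\ln D\to0$, so that $\gamma\to0$. Along a subsequence with $D\to\infty$, part (a) gives Eq. (3). Along a subsequence with bounded $D$, Proposition I applies with $r=2\sqrt D\,\sigma_{\max}\to0$ and gives $\liminf\Delta\ge\xi^4/12$, which is strictly larger. ∎

### 4.2 Profiles That Reach the Bound

The proof above is tight only if $\bar m$ is nearly proportional to $L$. We obtain this by writing $L$ as a mixture of the functions $h_a$. Let $d\nu(a)=da/[4\sinh^2(a/2)]$ on the real line. Then

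$$\int h_a\,d\nu(a)=L,\qquad \int a^2\,d\nu(a)=\frac{2\pi^2}3. \tag{22}$$

The second integral is standard. The first converges in $L^2$ by Eq. (18). It vanishes at $t=1/2$, where $h_a$ is odd in $a$. With $y=e^a$, its derivative in $t$ is

$$-\int_0^\infty\frac{dy}{(1-t+ty)^2}=-\frac1{t(1-t)}=L'(t).$$

*Proof of sharpness in Proposition II(b).* Fix $A>1$, and let $\nu_A$ be $\nu$ restricted to $1/A\le|a|\le A$ and normalized to unit mass. Place $2n$ entries of $g$ symmetrically at equally spaced quantiles of $\nu_A$, and set the others to zero. Choose $n$ so that

$$2n\int a^2d\nu_A\sim\xi^2D/K.$$

The hypotheses give $n\to\infty$ and $n/D\to0$. Rescale $g$ by a factor $1+o(1)$ so that $\|g\|^2=\xi^2/K$. By Lemma 4,

$$K\,m(g)\to\xi^2\int h_a\,d\nu_A\Big/\int a^2d\nu_A .$$

Letting $A\to\infty$ sufficiently slowly, we obtain profiles $g^*$ of variance $\xi^2/K$ with

$$K\,m(g^*)\to\beta L\ \text{ in }L^2,\qquad \beta=\frac{3\xi^2}{2\pi^2}. \tag{23}$$

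For $K$ copies of $g^*$, Eq. (9) gives $\Delta\to\beta^2\pi^2/3=3\xi^4/(4\pi^2)$. The choice $D=K^2$, for example, also satisfies the hypothesis of Eq. (3). ∎

### 4.3 Distribution of MDL in Optimal Links

*Proof of Proposition II(c).* The last step of Sec. 4.1 shows that $D\to\infty$. The bound $\Delta\ge\|\bar m\|(\|\bar m\|-\gamma)$ keeps $\|\bar m\|$ bounded, so $Q\to0$ by Eq. (20).

Hence $\|\bar m\|^2\to\beta^2\pi^2/3$, and Eqs. (14) and (21) give $2\langle\bar m,L\rangle\ge\xi^2-o(1)$. It follows that

$$\|\bar m-\beta L\|^2\le2\beta^2\pi^2/3-\beta\xi^2+o(1)=o(1).$$

Let $Z=(g^{(t)}+\varepsilon)^\downarrow$, with $\varepsilon$ independent of the link. By Lemmas 1 and 2, $EZ=\ell+\bar m\to bL$, where $b=1+\beta$. Also,

$$E\|Z\|^2=\sigma_{\rm mdl}^2+\pi^2/3\ \to\ b^2\pi^2/3=\|bL\|^2 .$$

Therefore $E\|Z-bL\|^2\to0$. For a uniform index $i$, the variable $g^{(t)}_i+\varepsilon_i$ thus converges in distribution to $b\varepsilon_1$.

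The two summands are independent, and the logistic characteristic function $\pi\omega/\sinh(\pi\omega)$ has no real zeros. The characteristic function of $g_i^{(t)}$ therefore converges to $b\sinh(\pi\omega)/\sinh(b\pi\omega)$. This is the Fourier transform of Eq. (4). ∎

### 4.4 Links with Exponentially Many Modes

When $\ln D$ is of order $K$, different sections can use vectors $s_j$ whose points $x_j$ are well separated. Their contributions to Eq. (9) are then small. In Eq. (5), $\theta$ is the fraction of sections used in this way. Throughout this subsection, $\sigma^2=\xi^2/K$.

*Proof of Proposition III: upper bound.* Section 4.2 covers $\theta=0$. Fix $\theta\in(0,1]$ and let $n=\lfloor\theta K\rfloor$.

In the range $|x|\le\frac12\ln D-\sqrt{\ln D}$, the gaps between consecutive points $x_j$ tend uniformly to zero. We can therefore choose a set $\mathcal J$ of $n$ indices whose points are separated by at least $\delta$, where $\delta\to\lambda/\theta$. Give $n$ sections the profiles $\sigma s_j$, $j\in\mathcal J$, and give the others the profile $g^*$.

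By Eqs. (7) and (12), replacing $m(\sigma s_j)$ by $\sigma s_j$ can only increase the inner products in Eq. (9). Pairs of sections of the first kind therefore contribute at most $2n\sigma^2/(e^\delta-1)$, which tends to the first term of Eq. (5). By Eq. (23), pairs of the second kind contribute the second term in the limit.

The mixed pairs contribute at most $2\langle S,(K-n)m(g^*)\rangle$, where $S=\sigma\sum_{j\in\mathcal J}s_j$ has bounded norm. It remains to show that $\langle S,L\rangle\to0$. With $t=j/D$,

$$\langle s_j,L\rangle=\frac{-t\ln t-(1-t)\ln(1-t)}{\sqrt{t(1-t)}}=O(e^{-|x_j|/2}).$$

The points are separated, so $\langle S,L\rangle=O(\sigma)\to0$. ∎

*Proof of Proposition III: lower bound.* Take minimizing links. Then $\Delta$ is bounded, and so is $\|\bar m\|^2\le\Delta+\xi^2$.

Fix $R\ge1$. Split each expansion as $m^{(k)}=u^{(k)}+\tau^{(k)}$, where $u^{(k)}$ contains the terms with $|x_j|\le R$. Let $\bar u$ and $\bar\tau$ be the sums over $k$. All inner products among these vectors are nonnegative. Hence each part has norm at most that of the whole, and

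$$\Delta\ge\sum_{k\ne l}\langle u^{(k)},u^{(l)}\rangle+\sum_{k\ne l}\langle\tau^{(k)},\tau^{(l)}\rangle. \tag{24}$$

Pass to a subsequence that realizes $\liminf\Delta$ and along which $\sum_k\|\tau^{(k)}\|^2\to\theta\xi^2$ for some $\theta\in[0,1]$.

*The first sum.* As in Eq. (20), $\sum_k\|u^{(k)}\|^2\le\sigma\sqrt{1+R}\,\|\bar m\|\to0$. Thus the first sum equals $\|\bar u\|^2-o(1)$, and $Q\to\theta\xi^2$.

The function $\bar\tau$ equals a constant $c$ on $(t_0,1-t_0)$, where $t_0=1/(1+e^{2R})<1/4$. Therefore $c^2\le2\|\bar\tau\|^2$ and $\|\bar\tau-c\|^2\le3\|\bar m\|^2$. Since $v$ sums to zero, $\langle\bar\tau,v\rangle=\langle\bar\tau-c,v\rangle$, which involves $v$ only outside $(t_0,1-t_0)$.

By Eq. (14) and the Cauchy-Schwarz inequality, $\limsup\langle\bar\tau,v\rangle\le\eta_R$, where $\eta_R\to0$ as $R\to\infty$. Equation (21) now gives

$$\liminf\|\bar u\|^2\ge\frac3{4\pi^2}\big[(1-\theta)\xi^2-2\eta_R\big]_+^2 .$$

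*The second sum.* We may assume that $\theta>0$. Select the sections independently, keeping section $k$ with probability $\|\tau^{(k)}\|^2/\sigma^2$. Assign to a kept section the vector $\sigma s_j$, where $j$ is drawn in proportion to the coefficients of $\tau^{(k)}$. Assign zero to the other sections.

The vector assigned to section $k$ has mean

$$\frac{\|\tau^{(k)}\|^2}{\sigma\,\mu(\tau^{(k)})}\;\tau^{(k)},$$

read as zero if $\tau^{(k)}=0$. The scalar factor is at most 1. The second sum in Eq. (24) is therefore at least $\sigma^2E\sum e^{-|x-x'|}$, where the sum runs over the points of ordered pairs of distinct kept sections.

Suppose that $n$ sections are kept, and sort their points. The $n-d$ distances between points that are $d$ places apart total at most $d\ln D$. By convexity,

$$\sum e^{-|x-x'|}\ge2\sum_{d=1}^{n-1}(n-d)\exp\Big(-\frac{d\ln D}{n-d}\Big).$$

The variance of $n$ is at most $K$, so $n/K\to\theta$ in probability. By Fatou's lemma, the lower limit of the second sum is at least $2\theta\xi^2\sum_{d\ge1}e^{-d\lambda/\theta}$, which is the first term of Eq. (5).

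Add the two estimates, minimize over $\theta$, and let $R\to\infty$. The error due to $\eta_R$ vanishes uniformly in $\theta$. ∎

## 5. Maximum Overall MDL

*Proof of Proposition IV(a).* Take $a>0$ and $\sigma^2=\xi^2/K$. Every admissible profile has $\max_i|g_i|\le\sigma\sqrt D\to a$, so Lemma 4 applies to any sequence of such profiles.

By Eq. (18), $\|h_x\|^2/x^4=1/12+x^2/360+\cdots$ has positive coefficients, so it increases with $|x|$. The triangle inequality gives

$$\|m(g)\|\le\sigma^2\big(\|h_a\|/a^2+o(1)\big),$$

uniformly over the profiles. Equation (9) then gives the upper bound in Eq. (6).

For $g=\sigma s_1$, one entry tends to $a$ and the squares of the others sum to $o(1)$. Lemma 4 gives $m(g)/\sigma^2\to h_a/a^2$, so the bound is reached. ∎

*Proof of Proposition IV(b).* We claim that, for every profile and every $A>0$,

$$\|m(g)\|\le\Big(\frac{\sqrt D}{4A}+e^{A/2}\Big)\|g\|^2. \tag{25}$$

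Since $\|m(g)\|\le\|g\|$, we may assume that $\|g\|\le1$. Clip the entries of $g$ to $[-A,A]$ and subtract their mean, obtaining $\tilde g$. Then $\|\tilde g\|\le\|g\|$ and $\max_i|\tilde g_i|\le A+1$. The inequality $(|x|-A)_+\le x^2/(4A)$ and Eq. (12) give

$$\|m(g)-m(\tilde g)\|\le\frac1{\sqrt D}\sum_i(|g_i|-A)_+\le\frac{\sqrt D}{4A}\|g\|^2 .$$

Write $\tilde m=m(\tilde g)$. Jensen's inequality gives

$$\tilde m_1\le\ln Ee^{X_1(\tilde g)}=\ln\Big(\frac1D\sum_ie^{\tilde g_i}\Big)\le\tfrac12e^{A+1}\|g\|^2 .$$

Replacing $\tilde g$ by $-\tilde g$ gives the same bound for $-\tilde m_D$, and hence for every $|\tilde m_i|$.

The partial sums $F_j(\tilde g)$ are concave in $j$ and vanish at $j=0$ and $j=D$, so their total is at least $(D/2)\max_jF_j$. Also, $\ell_j-\ell_{j+1}=1/j+1/(D-j)\ge4/D$. Equations (7) and (13) yield

$$\frac1D\sum_i|\tilde m_i|=\frac2D\max_jF_j(\tilde g)\le\langle\tilde m,\ell\rangle\le\tfrac12\|g\|^2 .$$

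Multiplying the last two bounds gives $\|\tilde m\|^2\le e^A\|g\|^4$, which proves Eq. (25).

Choose $A=\ln D-4\ln\ln D$, which is positive for large $D$. The factor in Eq. (25) is then $(1+o(1))\sqrt D/(4\ln D)$. The upper bound follows from $\Delta\le(\sum_k\|m^{(k)}\|)^2$.

For the lower bound, take $K=\lceil\xi^2D/(4\ln^2D)\rceil$ copies of $g=(\xi/\sqrt K)s_1$. Here $g_1\sim2\ln D$ and $\ell_1\sim\ln D$, so Eq. (12) gives $m_1\ge(1-o(1))\ln D$. Therefore

$$\Delta\ge\frac{K(K-1)\,m_1^2}{D}\ge(1-o(1))\frac{\xi^4D}{16\ln^2D}.\qquad∎$$

## 6. Discussion

The propositions determine when the accumulated MDL suffices to predict $\sigma_{\rm mdl}$. Consider sections of equal variance with $K\to\infty$. If $D/K\to0$, every profile has range at most $2\xi\sqrt{D/K}\to0$, and Proposition I gives $\kappa=12(1-D^{-2})$ asymptotically, uniformly over the profiles. Otherwise $D/K$ has a positive or infinite limit along a subsequence, and Proposition IV(a) or II(b) supplies profiles for which the formula fails.

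Table I lists several limiting values of $\kappa=\xi^4/\Delta$. Its second row follows from Lemma 4 and the integral $\|(h_a+h_{-a})/2\|^2=2\sinh^2(a/2)-a\tanh(a/2)$, with $a=\ln10$.

**Table I: Limiting constant $\kappa$ for identical sections, with $D,K\to\infty$ at fixed $\xi$.**

| Section profile | $\kappa$ |
|---|---|
| Optimal profile of Sec. 4.2 | $4\pi^2/3\approx13.16$ |
| Equal small fractions of modes at $\pm10$ dB | 12.98 |
| Vanishing peak-to-peak MDL | 12 |
| One mode 20 dB below the others | 5.86 |
| One mode 30 dB below the others | 2.40 |

There is little room for improvement. Under the hypothesis of Eq. (3), the limiting $\sigma_{\rm mdl}$ is at least $3/\pi$ times the value from Eq. (1), so the reduction is below 4.6%. At $\xi=10$ dB, Eq. (1) gives 12.01 dB and the optimum is 11.84 dB. The possible degradation, by contrast, grows without bound with the number of modes. A specification of a many-mode component should therefore limit its peak-to-peak MDL as well as its variance.

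The shape of the distribution can change even when $\sigma_{\rm mdl}$ barely does. As $\xi\to0$, the characteristic function in Sec. 4.3 shows that the law (4), rescaled by $3\xi^2/(2\pi)$, tends to a standard Cauchy law. Small overall MDL alone thus does not imply the semicircle law that the Gaussian ensemble predicts for many modes.

The results have three limitations. They concern fixed profiles, and apply to random profiles only after conditioning on them. The bounds in Propositions I and II(a) hold for all finite $D$ and $K$, but the extrema are determined only asymptotically. Finally, the quantity optimized is $\sigma_{\rm mdl}$, and we do not claim that the minimizing profiles maximize capacity.

## 7. Conclusions

With independent Haar coupling, the overall MDL variance is determined exactly by the expected order statistics of the section gains perturbed by logistic noise. This formula proves the accumulation law of [1, 3] for sections with small peak-to-peak MDL, uniformly in the number of modes. When $\sigma_{\max}^2\ln D\to0$, no choice of profiles can lower the limiting coefficient of $\xi^4$ below $3/(4\pi^2)$. That value is attainable, and attaining it forces the distribution (4). The largest possible coefficient is asymptotic to $D/(16\ln^2D)$ and arises from a single outlying mode in each section.
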